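# Sharp Limits on the Perplexity Gain of NID Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far Normalized Infinitely Divisible (NID) priors can lower the perplexity of Latent Dirichlet Allocation (LDA) with the same topics. Arabshahi and Anandkumar proposed these priors to capture topic correlations, and learned them under a homogeneity assumption. We show that for documents of a given length the gain is bounded by a universal constant, and we find the optimal constant as the length grows. Under homogeneity it is $(1+e)^{1+1/e}/e=2.2175\ldots$. Without homogeneity it is given by a one-dimensional minimization and is about $2.373$. Both bounds hold document by document, whatever the topics and the Lévy measures. On documents drawn from the model itself, the smaller constant holds for every prior obtained by normalizing independent variables. Logistic-normal priors escape these limits: with $k$ topics they can beat every $K$-topic NID model by a factor $k^{1-o(1)}/\log K$, and this is tight up to the $o(1)$.

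## 1 Introduction

Topic models explain each document as a mixture of hidden topics. They are commonly compared by perplexity, the inverse geometric mean of the likelihood per word. LDA [5] draws the topic proportions from a Dirichlet distribution. The correlated topic model [4] draws them from a logistic-normal distribution.

Arabshahi and Anandkumar [2] proposed drawing the proportions from an NID distribution [7], which normalizes independent positive infinitely divisible variables. They give a spectral algorithm for the homogeneous case, where the Lévy measures are proportional. Their experiments improve on the perplexity of spectral LDA by factors of $1.36$ and $1.07$. One might hope for much larger gains from a better Lévy measure, from more topics, or from dropping homogeneity.

In this work, we bound what all of these changes can achieve together. Every NID model has an explicit LDA counterpart with the same topics, whose likelihood per word is smaller by at most a constant factor on every document. We construct examples that attain the constants. We then show that NID models can need exponentially many topics to imitate a correlated topic model.

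The closest earlier work concerns the compression of patterns, which are the partitions formed by repeated symbols. Santhanam, Sarwate and Woo [11] study the Chinese restaurant process on $N$ symbols. They recall that its redundancy is $\Omega(N\log N)$ for a fixed concentration, and show that a tuned concentration gives $o(N)$ when there are sufficiently few distinct symbols. For Pitman–Yor estimators they prove redundancy $\Theta(N)$, without a sharp constant. Hutter [8] tunes the concentration to the observed sequence. Our upper bound in the homogeneous case is the counting inequality of [11] evaluated at concentration $N/e$, and our matching example mixes the two extreme patterns used there. To our knowledge, no bound on the gain that is independent of the number of topics was known for general NID priors.

The difficulty without homogeneity is that a topic's identity carries information about how often it repeats and which other topics occur. Counting patterns then no longer bounds the likelihood. We use the concavity of the Laplace exponent to compare the two models one Lévy jump at a time.

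Section 2 defines the models and Section 3 gives the properties of their likelihoods that we need. Section 4 states the results and outlines the proofs, and Section 5 concludes. Full proofs are in the Appendix.

## 2 Latent NID Topic Models and Their Perplexity

Let the columns of $\mathbf A=[\mathbf a_1|\cdots|\mathbf a_k]$ be probability distributions on $d$ words. A document $x\in[d]^N$ is generated as follows.

1. Draw independent, strictly positive, infinitely divisible variables $z_1,\dots,z_k$.
2. Set $h_i=z_i/Z$, where $Z=\sum_i z_i$.
3. Independently for each $j\in[N]$, draw a topic $\zeta_j$ from $\mathbf h$ and a word $x_j$ from $\mathbf a_{\zeta_j}$.

We write $P$ for this model. We write $Q_{\boldsymbol\alpha}$ for the LDA model with the same matrix $\mathbf A$ and $\mathbf h\sim\mathrm{Dir}(\boldsymbol\alpha)$, and put $\alpha_0=\sum_i\alpha_i$.

On a corpus of $M$ documents of length $N$,
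$$\mathrm{Perp}(P)=\Big(\prod_{j=1}^M P(x^{(j)})\Big)^{-1/(MN)}.$$
If the documents are drawn independently from $P$, then $\mathrm{Perp}(Q)/\mathrm{Perp}(P)\to\exp(\mathrm{KL}(P\|Q)/N)$ as $M\to\infty$. All logarithms are natural.

## 3 Properties of NID Likelihoods

**Laplace exponents.** By the Lévy–Khintchine representation,
$$\Psi_i(u):=-\log\mathbb E e^{-uz_i}=\tau_iu+\int_0^\infty(1-e^{-uy})\,\nu_i(dy).$$
The sum $\Psi=\sum_i\Psi_i$ is concave and increases strictly from $0$ to $\infty$. Let $\mu_i(dy)=\tau_i\delta_0(dy)+y\,\nu_i(dy)$, so that $\Psi_i'(u)=\int e^{-uy}\mu_i(dy)$. For $l\ge1$, with the convention $0^0=1$, define
$$f_{i,l}(u)=\frac{(-1)^{l-1}u^l\,\Psi_i^{(l)}(u)}{(l-1)!}=\int u\,\frac{(uy)^{l-1}e^{-uy}}{(l-1)!}\,\mu_i(dy).$$

**Partition expansions.** For a partition $\pi$ of $[N]$, write $\pi\prec\zeta$ if $\zeta$ takes a single value $\zeta_B$ on each block $B$. Let $n_i$ count the occurrences of topic $i$ in $\zeta$, and let $(a)_n=a(a+1)\cdots(a+n-1)$. The following formulas are known. See [10, 2] for the first and [6] for the second.

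**Lemma 1.** *For every $\zeta\in[k]^N$,*
$$P(\zeta)=\frac1{(N-1)!}\sum_{\pi\prec\zeta}\int_0^\infty e^{-\Psi(u)}\prod_{B\in\pi}(|B|-1)!\,f_{\zeta_B,|B|}(u)\,\frac{du}u,\tag{1}$$
$$Q_{\boldsymbol\alpha}(\zeta)=\frac{\prod_i(\alpha_i)_{n_i}}{(\alpha_0)_N}=\frac1{(\alpha_0)_N}\sum_{\pi\prec\zeta}\prod_{B\in\pi}(|B|-1)!\,\alpha_{\zeta_B}.\tag{2}$$

Formula (1) follows from $Z^{-N}=\int_0^\infty u^{N-1}e^{-uZ}du/(N-1)!$ and Faà di Bruno's formula. Formula (2) says that LDA draws $\pi$ from the Ewens law
$$\mathrm{Ew}_{\alpha_0}(\pi)=\frac{\alpha_0^{|\pi|}\prod_B(|B|-1)!}{(\alpha_0)_N},$$
and then labels the blocks independently from $\boldsymbol\alpha/\alpha_0$.

**Rising factorials.** Let $F(c)=(1+c)\log(1+c)-c\log c$, an increasing concave function with $F(0)=0$. For $c>0$,
$$\frac c{1+c}\Big(\frac Ne\Big)^Ne^{NF(c)}\le(cN)_N\le N!\,e^{NF(c)}.\tag{3}$$
The lower bound compares $\sum_{j=1}^N\log(cN+j)$ with an integral. The upper bound says that the negative binomial probability $\frac{(cN)_N}{N!}(\frac1{1+c})^N(\frac c{1+c})^{cN}$ is at most $1$.

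**A bound for one block.** The next lemma is our main tool. Let
$$b_l=\frac{l^le^{-l}}{(l-1)!}.$$
This sequence is increasing, and $1/e\le b_l\le\sqrt{l/(2\pi)}$.

**Lemma 2.** *Let $\varphi$ be a positive multiple of $\Psi$, and let $I=\int_0^\infty\Psi_i'(u)e^{-\varphi(u)}du$. Then*
$$\sup_{u>0}f_{i,l}(u)e^{-\varphi(u)}\le b_lI,\qquad\int_0^\infty f_{i,l}(u)e^{-\varphi(u)}\frac{du}u\le I.$$

## 4 Limits of NID Topic Models

### 4.1 The Gain over LDA

Define $G(t)=\sup_{l\ge1}b_le^{-lt}$ and $g(\sigma)=\int_\sigma^\infty G(t)\,dt$. The function $G$ decays exponentially and is $O(t^{-1/2})$ as $t\downarrow0$, so $g$ is finite and continuous on $[0,\infty)$. Our two constants are
$$\rho=e^{F(1/e)}=\frac{(1+e)^{1+1/e}}e=2.2175\ldots,\qquad\rho_*=\min_{\sigma\ge0}e^{\sigma+F(g(\sigma))}.$$
Let $\sigma_*$ be a minimizer. Numerically, $\sigma_*\approx0.05$, $g(\sigma_*)\approx0.38$ and $\rho_*\approx2.373$. The proofs do not use these numerical values.

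**Theorem 1 (General NID priors).**

*(a) For any NID model and any $N$, let*
$$\alpha_i=\int_0^\infty\Psi_i'(u)\,G\big(\sigma_*+\Psi(u)/N\big)\,du.\tag{4}$$
*Then $P(x)\le eN\rho_*^N\,Q_{\boldsymbol\alpha}(x)$ for every document $x$ of length $N$.*

*(b) For every $0<r<\rho_*$ there are arbitrarily large $N$, and NID models depending on $N$, such that for every $\boldsymbol\alpha$ some document has $P(x)>r^NQ_{\boldsymbol\alpha}(x)$.*

The learning guarantee of [2] needs the following condition.

**Assumption 1.** *The prior is homogeneous: $\Psi_i=w_i\Psi$ for a probability vector $\mathbf w$.*

**Theorem 2 (Homogeneous NID priors).**

*(a) Under Assumption 1, let $\boldsymbol\alpha=N\mathbf w/e$. Then $P(x)\le\rho^NQ_{\boldsymbol\alpha}(x)$ for every document $x$ of length $N$.*

*(b) For every $N$ there is a model satisfying Assumption 1 with*
$$\inf_{\boldsymbol\alpha}\mathrm{KL}(P\|Q_{\boldsymbol\alpha})\ge N\log\rho-O(\sqrt N).$$

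The extra gain in Theorem 1 comes from documents that the model itself rarely produces. It disappears on average, even if infinite divisibility is also dropped.

**Theorem 3 (Documents drawn from the model).** *Let $z_1,\dots,z_k$ be arbitrary independent strictly positive variables. For every $N$ there is an $\boldsymbol\alpha$ with*
$$\mathrm{KL}(P\|Q_{\boldsymbol\alpha})\le N\log\rho+10\sqrt{N(1+\log N)}.$$
*By Theorem 2(b), the constant $\rho$ is optimal.*

**Corollary 1 (A ceiling for every learning algorithm).** *For every NID model $P$ and every $N$ there is an LDA model $Q$ with the same topics such that, on every corpus of $N$-word documents,*
$$\mathrm{Perp}(P)\ge\frac{\mathrm{Perp}(Q)}{(eN)^{1/N}\rho_*}.$$
*Under Assumption 1 the denominator can be replaced by $\rho$.*

**Remark 1: size of the bound.** For $N=300$ the denominator is below $2.43$. The parameters (4) are univariate integrals and depend on neither $\mathbf A$ nor the test corpus.

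**Remark 2: unequal lengths.** If all lengths lie in $[N/R,N]$, the parameters for length $N$ lose at most a further factor $R$ per word. Indeed, in Theorems 1(a) and 2(a) each $\alpha_i$ increases with $N$ and $\alpha_0$ is proportional to $N$. The claim then follows from (2).

**Remark 3: refitting the topics.** Keeping $\mathbf A$ fixed isolates the effect of the prior. The upper bounds remain valid if LDA may also refit its topics. We do not claim that the constants remain optimal in that comparison.

**Overview of the proofs.** For Theorem 1(a), we split the factor $e^{-\Psi}$ in (1) among the blocks in proportion to their sizes. Lemma 2 then bounds each term of (1) by the corresponding term of (2). For Theorem 1(b), we place groups of topics at widely separated jump sizes. Each group and each block size forces LDA to spend a certain amount of concentration, and these amounts add up to $g(\sigma)$. For Theorem 3, we embed the document in continuous time, where the topic counts are independent. The excess log-likelihood ratio is then controlled by a martingale.

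### 4.2 Imitating a Correlated Topic Model

In a correlated topic model, $h_i\propto e^{Y_i}$ for a Gaussian vector $Y$, whose covariance may be singular. In the next theorem the competing NID model may choose its own topics, and may have many more of them.

**Theorem 4 (Topics needed to imitate correlations).** *There is an absolute constant $C$ such that the following hold for all $K\ge k\ge2$.*

*(a) There are a length $N$ and a correlated topic model $P$ with $k$ topics such that every NID model $P'$ with at most $K$ topics satisfies*
$$\frac1N\mathrm{KL}(P\|P')\ge\log\frac k{\log K}-C(\log k)^{7/8}.$$

*(b) For every $N$ and every $k$-topic model $P$ with any prior, some LDA model $Q$ with at most $K$ topics satisfies*
$$P(x)\le\Big(2+\frac{4k\log k}{\log K}\Big)^NQ(x)\quad\text{for all }x\in[d]^N.$$

Thus a constant perplexity ratio against all $k$-topic correlated models requires $\exp(k^{1-o(1)})$ NID topics.

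## 5 Conclusion

For long documents, replacing the Dirichlet prior by a homogeneous NID prior can improve perplexity by a factor of $2.2175\ldots$ and no more. Removing homogeneity raises this limit to about $2.373$ on worst-case corpora, and leaves it unchanged on data drawn from the model. Logistic-normal priors can gain a factor nearly linear in the number of topics. Larger improvements than these constants therefore require priors that are not normalizations of independent variables.

## Appendix

### Proof of Lemma 2

Both $f_{i,l}(u)$ and $I$ are linear in $\mu_i$, so it suffices to treat $\mu_i=\delta_y$ with $y\ge0$, keeping $\varphi$ fixed.

Fix $u>0$ and put $r=u(y+\varphi'(u))\ge uy$. The concave function $v\mapsto vy+\varphi(v)$ lies below its tangent at $u$. Hence
$$I=\int_0^\infty e^{-vy-\varphi(v)}dv\ge ue^{-uy-\varphi(u)}\,\frac{e^r}r.$$
It follows that
$$f_{i,l}(u)e^{-\varphi(u)}\le\frac{(uy)^{l-1}re^{-r}}{(l-1)!}\,I\le\frac{r^le^{-r}}{(l-1)!}\,I\le b_lI.$$

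For $y>0$, the integral in the second claim equals $y^{-1}\mathbb Ee^{-\varphi(\Gamma_l/y)}$, where $\Gamma_l\sim\mathrm{Gamma}(l,1)$. This is nonincreasing in $l$ and equals $I$ at $l=1$. For $y=0$, the integral is $I$ if $l=1$ and zero otherwise. ∎

### Proof of Theorem 1

**Part (a).** Substituting $t=\Psi(u)/N$ in (4) gives $\alpha_0=Ng(\sigma_*)$. By the definition of $G$,
$$b_l\int_0^\infty\Psi_i'(u)e^{-l\Psi(u)/N}du\le e^{\sigma_*l}\alpha_i\qquad(l\ge1).$$
In a term of (1), write $e^{-\Psi}=\prod_Be^{-|B|\Psi/N}$. Apply the integral bound of Lemma 2 to one block and the supremum bound to the others. Since $1/b_l\le e$,
$$\int_0^\infty e^{-\Psi(u)}\prod_Bf_{\zeta_B,|B|}(u)\,\frac{du}u\le e^{1+\sigma_*N}\prod_B\alpha_{\zeta_B}.$$
By (2) and (3),
$$P(\zeta)\le e^{1+\sigma_*N}\frac{(\alpha_0)_N}{(N-1)!}\,Q_{\boldsymbol\alpha}(\zeta)\le eN\rho_*^N\,Q_{\boldsymbol\alpha}(\zeta).$$
Multiply by $\prod_j\mathbf a_{\zeta_j}(x_j)$ and sum over $\zeta$.

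**Part (b).** Suppose that, for all large $N$, every NID model has an $\boldsymbol\alpha$ with $P\le e^{\gamma N}Q_{\boldsymbol\alpha}$. We show that $\gamma\ge\log\rho_*$.

*The example.* Fix $\delta\in(0,1)$ and an integer $J$, and let $N\to\infty$ through multiples of $J!$. Let $\mathbf A$ be the identity, with $J$ groups of $m=N^3$ topics. Give each topic in group $j$ the exponent
$$\Psi_i(u)=\frac uL+\frac{\delta N}m\big(1-e^{-L^{J-j}u}\big).$$
Thus $z_i$ is $1/L$ plus a Poisson number of jumps of size $L^{J-j}$.

Let $l$ divide $N$, and let $S$ be a set of $n=N/l$ topics in group $j$. Let $x$ use each topic of $S$ exactly $l$ times. Consider the event that groups $1,\dots,j$ have one jump at each topic of $S$ and no other jumps. It has probability $e^{-j\delta N}(\delta N/m)^n$. On this event $\mathbf h$ tends to the uniform distribution on $S$ as $L\to\infty$. So for $L$ large enough, all such documents satisfy
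$$P(x)\ge\tfrac12e^{-j\delta N}(\delta N/m)^n\,n^{-N}.\tag{5}$$
Take the assumed $\boldsymbol\alpha$ for this model. Write $c_jN$ for its total on group $j$, and put $c=\sum_jc_j$.

*The concentration is bounded.* Take $j=1$, $l=N$, and the topic of group 1 with the smallest $\alpha_i$. Then $\alpha_i\le\alpha_0/m$, so
$$Q_{\boldsymbol\alpha}(x)\le m^{-1}(1/m+1/c)^{N-1}.$$
Comparing with (5) gives $\limsup_Nc\le e^{\gamma+\delta}$.

*Each group needs its share.* For $j,l\le J$, let $S$ consist of the $n$ topics of group $j$ with the smallest parameters. Each has $\alpha_i\le c_jN/(m-N)=O(N^{-2})$. Since $(\alpha_i)_l\le\alpha_i(l-1)!\,(1+\alpha_i)^{l-1}$,
$$Q_{\boldsymbol\alpha}(x)\le(1+o(1))\,\frac{\big(c_jN(l-1)!/m\big)^n}{(cN)_N}.$$
With (3) and (5), this gives, for large $N$,
$$e^{\gamma N}\ge\frac c{3(1+c)}\,e^{N(F(c)-j\delta)}\Big(\frac{\delta b_l}{c_j}\Big)^{N/l}.$$
The case $j=l=1$, with $c_1\le c$, keeps $c$ bounded away from zero. Pass to a subsequence on which all $c_j$ converge, and keep the same names for the limits. With $\sigma=\gamma-F(c)$ we obtain $c_j\ge\delta b_le^{-l(\sigma+j\delta)}$. Therefore
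$$e^{\gamma+\delta}\ge c\ge\delta\sum_{j=1}^J\max_{l\le J}b_le^{-l(\sigma+j\delta)}.$$

Now let $\delta\to0$ and $J\delta\to\infty$ along a sequence on which $c\to\bar c$, and put $\bar\sigma=\gamma-F(\bar c)$. Fatou's lemma gives $\bar c\ge\int_0^\infty G(\bar\sigma+t)\,dt$. Since $G=\infty$ on the negative axis, $\bar\sigma\ge0$. Hence
$$\gamma=\bar\sigma+F(\bar c)\ge\bar\sigma+F(g(\bar\sigma))\ge\log\rho_*.\qquad∎$$

### Proof of Theorem 2

**Part (a).** Under Assumption 1, formula (1) reads $P(\zeta)=\sum_{\pi\prec\zeta}p(\pi)\prod_Bw_{\zeta_B}$, where $p(\pi)\ge0$ depends only on the block sizes. Summing over $\zeta$ shows that $\sum_\pi p(\pi)=1$.

We count as in [11]. If $\pi$ has $m$ blocks, then at least $N!/(m!\prod_B|B|!)$ partitions have the same block sizes. Also $\prod_B|B|\le(N/m)^m$. With $\alpha_0=N/e$,
$$\frac{p(\pi)}{\mathrm{Ew}_{\alpha_0}(\pi)}\le\frac{(\alpha_0)_N}{N!}\cdot\frac{m!\prod_B|B|}{\alpha_0^m}\le\frac{(\alpha_0)_N}{N!}\,m!\Big(\frac em\Big)^m.$$
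The right side increases with $m$. At $m=N$ it equals
$$\prod_{j=0}^{N-1}\Big(1+\frac{ej}N\Big)\le\exp\Big(N\int_0^1\log(1+et)\,dt\Big)=\rho^N.$$
Comparison with (2) proves the claim.

**Part (b).** We may assume $N\ge2$. Let $p_0=\log(1+e)/e$ and $\lambda=-\log p_0\in(0,1)$. Let $\mathbf A$ be the identity, $w_i=1/k$ and
$$\Psi(u)=u+\lambda(1-e^{-ku}).$$
For fixed $\alpha_0$, the function $\mathbb E_P\log Q_{\boldsymbol\alpha}(x)$ is symmetric and concave in $\boldsymbol\alpha$. So it suffices to consider $\alpha_i=\alpha_0/k$.

Let $\Pi$ be the partition of positions by equal words. As $k\to\infty$, its law under $P$ tends to the following law $p$. Draw $M\sim\mathrm{Poisson}(\lambda)$. If $M=0$, which has probability $p_0$, all blocks are singletons. Otherwise assign the positions independently and uniformly to $M$ boxes.

Under $Q_{\boldsymbol\alpha}$, the law of $\Pi$ is within total variation $N^2/k$ of $\mathrm{Ew}_{\alpha_0}$, because they differ only when two blocks get the same label. The closure of the Ewens family is compact. It adds two point masses, from which $p$ has infinite divergence. Data processing and lower semicontinuity therefore give
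$$\liminf_{k\to\infty}\inf_{\boldsymbol\alpha}\mathrm{KL}(P\|Q_{\boldsymbol\alpha})\ge\inf_{\alpha_0>0}\mathrm{KL}(p\|\mathrm{Ew}_{\alpha_0}).$$

There are $e^{O(\sqrt N)}$ multisets of block sizes. Each corresponds to at most $N!/\prod_B|B|!$ partitions, and to just one when all blocks are singletons. Bounding the entropy of $p$ in this way gives
$$\mathrm{KL}(p\|\mathrm{Ew}_{\alpha_0})\ge\log(\alpha_0)_N-(1-p_0)\log N!-\mathbb E|\Pi|\log\alpha_0-O(\sqrt N).$$
Here $0\le\mathbb E|\Pi|-p_0N\le\lambda$. With $\alpha_0=cN$ and (3), the right side is at least
$$N\phi(c)-2|\log c|-O(\sqrt N),\qquad\phi(c)=F(c)-p_0\log(ec),$$
uniformly in $c$.

The derivative of $\phi$ with respect to $\log c$ is $c\log(1+1/c)-p_0$. It increases from $-p_0$ to $1-p_0$ and vanishes at $c=1/e$. Thus $\phi\ge\phi(1/e)=\log\rho$, and $2|\log c|\le C'\phi(c)$ for an absolute constant $C'$. The infimum is therefore at least $N\log\rho-O(\sqrt N)$. Take $k$ large. ∎

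### Proof of Theorem 3

The functions $\Psi_i(u)=-\log\mathbb Ee^{-uz_i}$ are still concave and increase strictly from $0$ to $\infty$. By data processing and exchangeability, it suffices to bound the divergence between the laws of the topic counts $\mathbf n$.

*Continuous time.* Let $n_i(u)$ be independent counting processes, Poisson with rate $z_i$ given $z_i$. Let $U$ be the time of the $N$-th arrival overall. This is the usual latent variable for normalized random measures [9]. The vector $\mathbf n=(n_i(U))_i$ has the law of the topic counts.

Write $\mathrm{Poi}(m;y)=y^me^{-y}/m!$ and $p_i^u(m)=\mathbb E\,\mathrm{Poi}(m;uz_i)$. The joint density of $(\mathbf n,U)$ is $(N/u)\prod_ip_i^u(n_i)$. For LDA,
$$Q_{\boldsymbol\alpha}(\mathbf n)=\frac{N!}{(\alpha_0)_N}\prod_iq_i(n_i),\qquad q_i(m)=\frac{(\alpha_i)_m}{m!},$$
and $q_i(m)\ge\alpha_i/m$ for $m\ge1$.

*Choice of parameters.* Put
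$$\ell=1+\log N,\qquad s=\tfrac12\sqrt{\ell/N}\le\tfrac12,\qquad v=-N\log(1-s)+\log N,$$
and let $R(u)=\exp\big((\Psi(su)-v)_+\big)$. Markov's inequality applied to $(1-s)^{\sum_in_i(u)}$ gives $\Pr(U>u)\le(1-s)^{-N}e^{-\Psi(su)}$. Hence
$$\Pr(\log R(U)>t)\le e^{-t}/N\qquad(t\ge0).\tag{6}$$
With $E$ a standard exponential variable, set
$$\alpha_i=\frac1{es}\,\mathbb E\,\Psi_i\big(\Psi^{-1}(v+E)\big).$$
Then $\alpha_0=(v+1)/(es)\le(N+Ns+\ell/s)/e$. Since $\Pr(v+E\ge\Psi(su))=1/R(u)$, concavity and monotonicity give
$$\Psi_i(u)\le\Psi_i(su)/s\le eR(u)\alpha_i.\tag{7}$$

*One coordinate.* For $m\ge2$, use $y\le(1+sy)(1-e^{-sy})/s$ together with
$$(1+sy)\,\mathrm{Poi}(m-1;y)=\mathrm{Poi}(m-1;y)+sm\,\mathrm{Poi}(m;y)\le e^{sm-1}.$$
The last step holds because $\mathrm{Poi}(j;y)\le1/e$ for $j\ge1$. These give $m\,p_i^u(m)\le e^{sm-1}\Psi_i(su)/s$, and so
$$p_i^u(m)\le R(u)e^{sm}q_i(m)\qquad(m\ge2).$$
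Also $p_i^u(0)=e^{-\Psi_i(u)}$ and
$$p_i^u(1)=u\Psi_i'(u)e^{-\Psi_i(u)}\le\Psi_i(u)e^{-\Psi_i(u)}\le1/e.$$

Let $\mathcal I=\{i:\alpha_i<1/e\}$. If $R(u)=1$ and $i\in\mathcal I$, then $\Psi_i(u)<1$ by (7). Combining these bounds, for all $m\ge0$,
$$\frac{p_i^u(m)}{e^{sm}q_i(m)}\le\begin{cases}\exp\big(\mathbf 1_{m\ge1}-\Psi_i(u)\big)&\text{if }R(u)=1,\ i\in\mathcal I,\\1&\text{if }R(u)=1,\ i\notin\mathcal I,\\(eR(u))^{\mathbf 1_{m\ge1}}&\text{always.}\end{cases}\tag{8}$$
Moreover, for $m\ge1$,
$$\int_0^up_i^t(m)\,\frac{dt}t=\frac{\Pr(n_i(u)\ge m)}m\le\frac{\Psi_i(u)}m\le eR(u)q_i(m).\tag{9}$$

*All coordinates.* Define the nonnegative integer
$$J=\begin{cases}\Big\lceil\Big(\sum_{i\in\mathcal I}\big(\mathbf 1_{n_i\ge1}-\Psi_i(U)\big)\Big)_+\Big\rceil&\text{if }R(U)=1,\\\lceil N\log(eR(U))\rceil&\text{otherwise.}\end{cases}$$
Fix $\mathbf n$ and integrate the joint density over those $u$ for which $J=j$. Use (9) for one coordinate with a nonzero count, and (8) for the others.

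Where $R=1$, any term that this coordinate contributes to the sum defining $J$ is positive, so omitting it is harmless. Where $R>1$, we have $eR\le e^{j/N}$, and at most $N$ counts are nonzero. Adding the two regions,
$$\Pr(\mathbf n,J=j)\le(e+1)Ne^{sN+j}\prod_iq_i(n_i).$$
Writing $H$ for entropy, we have $H(\mathbf n)\ge H(\mathbf n,J)-H(J)$. With (3) this yields
$$\mathrm{KL}(P\|Q_{\boldsymbol\alpha})\le NF(\alpha_0/N)+sN+\log(4N)+\mathbb EJ+H(J).\tag{10}$$

*The martingale.* Let $T_i$ be the first arrival time of process $i$. The $T_i$ are independent, with $\Pr(T_i>u)=e^{-\Psi_i(u)}$. In the filtration generated by the counting processes,
$$M(u)=\sum_{i\in\mathcal I}\big(\mathbf 1_{T_i\le u}-\Psi_i(u\wedge T_i)\big)$$
is an $L^2$-bounded martingale with predictable variation $\sum_{i\in\mathcal I}\Psi_i(u\wedge T_i)$. Optional stopping gives
$$\mathbb EM(U)^2=\mathbb E\sum_{i\in\mathcal I}\mathbf 1_{T_i\le U}\le N.$$
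The sum in the definition of $J$ is at most $M(U)$. With (6), this gives $\mathbb EJ\le\sqrt N+3$. Comparison with a geometric law gives $H(J)\le1+\log(1+\mathbb EJ)$. The last three terms of (10) therefore total at most $8\sqrt N$.

Finally, $F$ is concave and $F'(1/e)=\log(1+e)$, so
$$NF(\alpha_0/N)+sN\le N\log\rho+\frac{\log(1+e)}e\Big(Ns+\frac\ell s\Big)+sN\le N\log\rho+2\sqrt{N\ell}.\qquad∎$$

### Proof of Theorem 4

**Part (a).** By enlarging $C$ we may assume that $k$ is large. Put
$$\Lambda=\log k,\quad t=\Lambda^{7/8},\quad b=\lceil\log K\rceil,\quad N=\lceil33b\Lambda^3\rceil,\quad s=Ne^{2t}.$$
If $s\ge k$, the claimed bound is nonpositive for large $C$. Otherwise let $\beta=\sqrt{2\log(k/s)}\le\sqrt{2\Lambda}$.

*The example.* Let $V$ be an $N\times k$ matrix of independent uniform signs divided by $\sqrt N$. For a unit vector $a$, Achlioptas [1] shows that
$$\Pr(\|Va\|^2>1+\epsilon)\le\exp\big(-N(\epsilon^2/4-\epsilon^3/6)\big).$$
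Take $\epsilon=1/(2\Lambda)$ and a union bound over at most $k^b$ sets. This gives unit vectors $v_1,\dots,v_k\in\mathbb R^N$ with $\|\sum_{y\in B}v_y\|^2\le(1+\epsilon)|B|$ whenever $|B|\le b$.

Let $\mathbf A$ be the $k\times k$ identity and $\xi$ a standard Gaussian vector in $\mathbb R^N$. Define
$$W_y=e^{\beta\langle\xi,v_y\rangle-\beta^2/2},\qquad\bar W=\frac1k\sum_yW_y,\qquad h_y=\frac{W_y}{k\bar W}.$$
This is a correlated topic model, of the log-linear form also used in [3]. By the choice of vectors,
$$\mathbb E\prod_{y\in B}W_y\le e^{|B|/2}\qquad(|B|\le b).\tag{11}$$

*Step 1: the normalizer.* The variables $W_y\mathbf 1\{\langle\xi,v_y\rangle\le\beta\}$ have mean $1/2$ and are at most $k$. By (11), their average has second moment at most $4$. The Paley–Zygmund inequality gives $\Pr(\bar W\ge1/4)\ge1/64$.

Since $\log\bar W$ is $\beta$-Lipschitz in $\xi$, its variance is at most $\beta^2$. By the inequalities of Chebyshev and Jensen, its mean lies in $[-\log4-8\beta,\,0]$. Hence $\mathbb E|\log\bar W|=O(\sqrt\Lambda)$.

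*Step 2: a typical word.* Relative to the product of the Gaussian and uniform laws, $(\xi,x_1)$ has density $W_{x_1}/\bar W$. Its divergence from the law with density $W_{x_1}$ is $-\mathbb E\log\bar W=O(\sqrt\Lambda)$.

Under the latter law, $X=\langle\xi,v_{x_1}\rangle-\beta$ is standard normal. The Donsker–Varadhan inequality applied to $X^2/4$ therefore gives $\mathbb EX^2=O(\sqrt\Lambda)$ under the true law. Since $\log(sh_{x_1})=\beta X-\log\bar W$,
$$\mathbb E|\log(sh_{x_1})|=O(\Lambda^{3/4}).\tag{12}$$
Let $D$ be the set of positions whose word occurs only once. Then
$$\Pr(1\notin D)\le\Pr(sh_{x_1}>e^t)+Ne^t/s=O(\Lambda^{-1/8}).$$
So $\Lambda\,\mathbb E|D|\ge N(\Lambda-O(t))$.

*Step 3: the entropy of a document.* Let $\xi'=\xi+\eta/\Lambda$, with $\eta$ an independent standard Gaussian vector. The mutual information satisfies
$$I(\xi;x)\le I(\xi;\xi')+I(\xi;x\mid\xi')\le\tfrac N2\log(1+\Lambda^2)+N\,\mathbb E\,\mathrm{KL}\big(\mathbf h(\xi)\|\mathbf h(\xi')\big).$$
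The last divergence is at most $2\beta\max_y|\langle\eta,v_y\rangle|/\Lambda$, which has mean $O(1)$. With (12),
$$H(x)=N\,\mathbb E[-\log h_{x_1}]+I(\xi;x)\le N(\log\log K+O(t)).\tag{13}$$

*Step 4: every LDA model predicts poorly.* Let $Q$ be an LDA model with at most $K$ topics $\mathbf a_i$ and mean proportions $w_i$. Define
$$E_{i,l}=\sum_{y_1,\dots,y_l\text{ distinct}}\ \prod_{j=1}^l\mathbf a_i(y_j)W_{y_j}.$$
By (11), $\mathbb EE_{i,l}\le2^l$ for $l\le b$. Maclaurin's inequalities, after padding with arbitrarily many zero variables, show that $E_{i,l}^{1/l}$ is nonincreasing in $l$. Hence $\sum_iw_iE_{i,l}\le R^l$ for all $l$, where
$$R=\max\Big\{\max_{l\le b}\Big(\sum_iw_iE_{i,l}\Big)^{1/l},\ \Big(\sum_iE_{i,b}\Big)^{1/b}\Big\}.$$
For $r\ge2e$, Markov's inequality and $K\le e^b$ give
$$\Pr(R>r)\le\sum_{l\ge1}(2/r)^l+K(2/r)^b=O(1/r).$$
So $\mathbb E\log(1+R)=O(1)$.

For $S\subseteq[N]$, let $Q(x_S)$ be the marginal probability of the words at the positions in $S$. Put
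$$T(x)=\sum_{S\subseteq[N]}k^{|S|}\,Q(x_S)\,\mathbf 1\{\text{the words of }x_S\text{ are distinct}\}.$$
Expand $Q(x_S)$ as an average over Ewens partitions of $S$, and keep only the requirement of distinctness within blocks. Given $\xi$ the blocks are independent, and a block of size $l$ contributes $\bar W^{-l}\sum_iw_iE_{i,l}\le(R/\bar W)^l$. Therefore
$$\mathbb E[T\mid\xi]\le(1+R/\bar W)^N.$$
By Jensen's inequality and Step 1, $\mathbb E\log T=O(N\sqrt\Lambda)$. Since $Q(x)\le Q(x_D)\le k^{-|D|}T(x)$, Step 2 gives
$$\mathbb E[-\log Q(x)]\ge N(\Lambda-O(t)).$$
By Theorem 1(a), the same bound holds for every NID model with at most $K$ topics, at a cost of $O(N)$. Subtracting (13) proves part (a).

**Part (b).** Let $m=\lfloor\log K/\log k\rfloor\ge1$. Given $\mathbf h$, choose integers $n_i\ge\lfloor mh_i\rfloor$ with sum $m$ by a fixed rule, and put $\tilde h_i=(n_i+1)/(m+k)$. Then $h_i\le(1+k/m)\tilde h_i$, and $\tilde{\mathbf h}$ takes at most $k^m\le K$ values.

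Use the vectors $\mathbf A\tilde{\mathbf h}$ that occur with positive probability as topics. The model $\tilde P$ that draws a whole document from the single topic $\mathbf A\tilde{\mathbf h}$ satisfies $P\le(1+k/m)^N\tilde P$. LDA with these topics and the same mean weights converges to $\tilde P$ as $\alpha_0\to0$. So $\tilde P\le2Q$ on $[d]^N$ for small $\alpha_0$. Since $m\ge\log K/(2\log k)$, the claim follows. ∎
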